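\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmm}{\{\!|}
\newcommand{\rmm}{|\!\}}
\newcommand{\cdyn}{\mathtt{cdyn}}
\newcommand{\MSG}{\mathtt{MSG}}
\newcommand{\COMB}{\mathtt{COMB}}
\newcommand{\READ}{\mathtt{READOUT}}

\begin{document}
\title{Lusin meets Events:\\ A Short Proof of Universal Approximation for
Continuous-Time Dynamic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lusin meets Events}
\institute{}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) for continuous-time dynamic graphs approximate in
probability every measurable dynamic system that respects unfolding trees.
According to a theorem of Beddar-Wiesing and Moallemy-Oureh, $2N-1$ layers, one
hidden feature and one recurrent state variable suffice on $N$ nodes. Their
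argument adapts a discrete-time proof that partitions the graph domain. We give
a short direct proof. A single discontinuous digit code yields a network of the
required size that computes the target exactly. Lusin's theorem, applied once to
the record of the whole computation, makes all its components continuous on the
arguments arising from a set of high probability. Each component can then be
replaced by a perceptron. No partition of the attribute space, reduction to a
finite domain, or special treatment of disconnected graphs is needed. Moreover,
the same temporal function $f(q,h)=2q+h+1$ works for every target.

\keywords{Dynamic Graph Neural Network \and Universal Approximation \and
Unfolding Trees \and Lusin's Theorem}
\end{abstract}

\section{Introduction}

A message-passing GNN sees a node only through its unfolding tree or,
equivalently, through its colors in the 1-Weisfeiler--Lehman (1-WL) test
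\cite{xu,krebs,dinverno}. For approximation in probability this is the only
obstruction. This was shown for the original GNN model in \cite{scarselli}, for
layered models in \cite{dinverno}, and for edge-attributed and discrete-time
dynamic graphs in \cite{dynamic}. Beddar-Wiesing and Moallemy-Oureh
\cite[Thm.~3]{events} state the version for continuous-time dynamic GNNs
(CGNNs), with $2N-1$ layers and one-dimensional features and states.

Their proof, the only one we know, splits the target and the network over the
intervals between events. On each interval it adapts the proof of
\cite[Thm.~5.2.4]{dynamic}, which follows \cite{scarselli} in partitioning the
domain into small cells and reducing to finitely many graphs. For disconnected
graphs it adds a decomposition theorem \cite{bamberger} and results on universal
covers \cite{krebs}.

Shorter arguments exist for related statements, but they do not give this one.
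The Stone--Weierstra\ss{} method \cite{azizian} handles measurable targets once
Lusin's theorem has been applied to the target \cite{chen}. It runs networks in
parallel, however, and so loses the bound on the hidden dimension. Scalar
features are known to simulate 1-WL for discrete labels \cite{amir,bravo}, which
does not cover approximation over a continuum of attributes. Scalar sum codes
for finite sets of reals also exist \cite{wagstaff19}, but they are
discontinuous, so the approximation theorem for perceptrons does not apply to
them.

In this paper, we show that such discontinuities are harmless if the code is
Borel. The idea is to apply Lusin's theorem to \emph{all intermediate values of
an exact network} together with the target. Sec.~\ref{sec:foundations} fixes the
model. Sec.~\ref{sec:prelim} proves two elementary lemmas and states the three
classical theorems we use. The proof is in Sec.~\ref{sec:main}, and
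Sec.~\ref{sec:conclusion} compares it with the earlier one. No result about
graphs or GNNs is assumed.

\medskip
\noindent\textbf{Notation}
\begin{center}
\small
\begin{tabular}{|l|l|}
\hline
$\lmm\cdot\rmm$ & multiset; sizes and sums count multiplicities\\
$\bm{1}_U$ & indicator function of $U$\\
$\set{N}(v)$ & neighbors of $v$ in the graph at hand\\
MLP & perceptron with one hidden $\tanh$ layer and affine output\\
$a$ determines $b$ & any two inputs with equal $a$ have equal $b$,\\
 & also when they come from different graphs\\
\hline
\end{tabular}
\end{center}

\section{Foundations}\label{sec:foundations}

We work in the setting of \cite{events}. Fix a set $\set{V}$ of $N$ nodes,
timestamps $\set{T}=\{t_0<\dots<t_T\}$, and a nonempty attribute set
$\set{A}\subseteq\R^d$. A \emph{graph} is undirected, has its nodes in
$\set{V}$, and carries node attributes $\alpha(v)\in\set{A}$ and edge attributes
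$\omega(u,v)\in\set{A}$. It need not be connected.

\begin{definition}[Continuous-Time Dynamic Graph]
A \textbf{continuous-time dynamic graph (CDG)} $G$ consists of a graph $g_0$ at
time $t_0$ and an event at each later timestamp. An event adds or deletes a node
or an edge, or changes its attribute. A new node is isolated, and a deleted node
loses its edges. The \textbf{current graph} $g_i$ is the result of the events up
to time $t_i$. We write $\set{G}$ for the set of all CDGs and
$\set{D}=\set{T}\times\set{G}\times\set{V}$.
\end{definition}

The \textbf{shape} of a CDG is what remains when its attribute values are
forgotten. There are finitely many shapes, and the CDGs of one shape form a copy
of some power $\set{A}^k$. Thus $\set{G}$ lies in a finite disjoint union of
Euclidean spaces, from which it takes its topology and its measurable (Borel)
sets. We take $\set{A}$ to be Borel, for instance $\set{A}=\R^d$ as in
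\cite{dynamic}. Rem.~\ref{rem:attributes} covers arbitrary $\set{A}$.

Since the theorem asserts that a network exists, it is enough to describe the
special CGNNs we construct. They use sum aggregation, hidden dimension $r=1$ and
state dimension $s=1$.

\begin{definition}[CGNN]
A \textbf{static GNN (SGNN)} with $L$ layers sets $h_v^{(0)}=\alpha(v)$ and
\begin{equation*}
h_v^{(\ell)}=\COMB^{(\ell)}\Bigl(h_v^{(\ell-1)},
\sum_{u\in\set{N}(v)}\MSG^{(\ell)}\bigl(h_u^{(\ell-1)},\omega(u,v)\bigr)\Bigr),
\qquad 1\le\ell\le L,
\end{equation*}
where $\COMB^{(\ell)}$ and $\MSG^{(\ell)}$ are real-valued. Let $h_v(t_i)$ be
the value of $h_v^{(L)}$ in $g_i$, or the placeholder $0$ if $v$ is absent from
$g_i$. A \textbf{CGNN} adds a temporal function $f\colon\R^2\to\R$ and a map
$\READ\colon\R\to\R^m$, and computes for all $v\in\set{V}$
\begin{gather*}
q_v(t_0)=h_v(t_0),\qquad q_v(t_i)=f\bigl(q_v(t_{i-1}),h_v(t_i)\bigr),\\
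\varphi(t_i,G,v)=\READ\bigl(q_v(t_i)\bigr).
\end{gather*}
We call $\MSG^{(\ell)}$, $\COMB^{(\ell)}$ and $\READ$ its \textbf{components}.
\end{definition}

The variant in which an absent node loses its state is treated in
Rem.~\ref{rem:reset}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Unfolding Trees and CUT Equivalence]
The \textbf{unfolding trees} of a node $v$ in a graph are
$\bm{T}_v^{(0)}=\alpha(v)$ and
\begin{equation*}
\bm{T}_v^{(k+1)}=\Bigl(\alpha(v),\
\lmm\,(\bm{T}_u^{(k)},\omega(u,v)) : u\in\set{N}(v)\,\rmm\Bigr).
\end{equation*}
The full tree is $\bm{T}_v=(\bm{T}_v^{(k)})_{k\ge0}$. For a CDG $G$, let
$\bm{T}_{G,v}(t_i)$ be the full tree of $v$ in $g_i$, or the empty tree if $v$
is absent. The pairs $(G,v)$ and $(G',v')$ are \textbf{CUT equivalent} if
$\bm{T}_{G,v}(t_i)=\bm{T}_{G',v'}(t_i)$ for all $i$.
\end{definition}

The depth bound follows from the standard refinement argument, see
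\cite{norris,krebs}. Connectivity plays no role in it.

\begin{lemma}[Unfolding Tree Depth]\label{lem:depth}
In graphs with at most $N$ nodes, $\bm{T}_v^{(2N-1)}$ determines $\bm{T}_v$.
\end{lemma}

\begin{proof}
Take the disjoint union of two such graphs, and let $\Pi_k$ partition its nodes
by their trees of depth $k$. Then $\Pi_{k+1}$ refines $\Pi_k$. Two nodes share a
class of $\Pi_{k+1}$ exactly when they have the same attribute and the same
multiset of pairs ($\Pi_k$-class of a neighbor, attribute of the edge to it).
This rule does not depend on $k$, so once $\Pi_{k+1}=\Pi_k$, the sequence stays
constant. With at most $2N$ nodes, at most $2N-1$ refinements are proper. Hence
$\Pi_k=\Pi_{2N-1}$ for all $k\ge 2N-1$. \qed
\end{proof}

Next we encode multisets. The construction combines the digit codes for
countable alphabets in \cite{zaheer,xu} with the classical encoding of a point
by its membership in a sequence of sets \cite{szpilrajn}.

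\begin{lemma}[Digit Code]\label{lem:code}
For all integers $k,M\ge1$ there is a Borel function $c\colon\R^k\to\R$ such
that, for multisets $X$ of at most $M$ points, $\sum_{z\in X}c(z)$ lies in
$[0,1)$ and determines $X$. In particular, $c$ is injective.
\end{lemma}

\begin{proof}
List the open boxes with rational corners as $U_1,U_2,\dots$ and put
\begin{equation*}
c(z)=\sum_{n\ge1}(M+2)^{-n}\,\bm{1}_{U_n}(z).
\end{equation*}
In base $M+2$, the $n$-th digit of $\sum_{z\in X}c(z)$ is the number of points
of $X$ in $U_n$. These digits are at most $M$, so the sum is less than $1$ and
its expansion is unique. If $X\neq Y$, some point has different multiplicities
in $X$ and $Y$. A box containing this point and no other point of $X$ or $Y$
gives different digits. \qed
\end{proof}

Besides these lemmas, we use three classical theorems.
\begin{description}
\item[Lusin {\cite[Thms.~17.11, 17.12]{kechris}}.]
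Let $\mu$ be a Borel probability measure on a Borel subset $X$ of a Polish
space, and let $\Phi$ be a Borel map from $X$ to a separable metric space. For
every $\lambda>0$ there is a compact $K\subseteq X$ with $\mu(K)\ge1-\lambda$
such that $\Phi|_K$ is continuous.
\item[Tietze {\cite[Thm.~1.3]{kechris}}.]
A continuous map from a closed subset of $\R^k$ to $\R^m$ has a continuous
extension to $\R^k$.
\item[Density of MLPs {\cite{cybenko}}.]
Every continuous map $\R^k\to\R^m$ is the limit of a sequence of MLPs, uniformly
on each compact set.
\end{description}

\section{Universal Approximation Ability of CGNNs}\label{sec:main}

The targets are those of \cite{events}.

\begin{definition}[Dynamic Systems Preserving CUT Equivalence]\label{def:system}
A \textbf{continuous-time dynamic system} is a map $\cdyn\colon\set{D}\to\R^m$
of the form $\cdyn(t_i,G,v)=\rho(x_i)$, with state vectors
\begin{equation*}
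x_0=\eta(t_0,g_0,v),\qquad x_i=F_i\bigl(x_{i-1},\eta(t_i,g_i,v)\bigr).
\end{equation*}
Here $\eta$ and $\rho$ are vector-valued functions, and $F_i$ is the
continuously differentiable update on $(t_{i-1},t_i]$. The system
\textbf{preserves CUT equivalence} if $\cdyn(t_i,G,v)=\cdyn(t_i,G',v')$ for all
$i$ whenever $(G,v)$ and $(G',v')$ are CUT equivalent. These systems form the
class $\set{F}(\set{D})$.
\end{definition}

CUT equivalence refers to all timestamps, while a CGNN sees only the past. The
following observation, which corresponds to \cite[Prop.~1]{events}, connects the
two.

\begin{proposition}[Past Trees Determine the Target]\label{prop:past}
Let $\cdyn\in\set{F}(\set{D})$. If $\bm{T}_{G,v}(t_j)=\bm{T}_{G',v'}(t_j)$ for
all $j\le i$, then $\cdyn(t_i,G,v)=\cdyn(t_i,G',v')$.
\end{proposition}

\begin{proof}
By Def.~\ref{def:system}, neither value depends on the events after $t_i$, so we
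may replace those events. At each later timestamp, delete $v$ from $G$ if it is
present, and otherwise add it with a fixed attribute $a\in\set{A}$. Do the same
with $v'$ in $G'$. At time $t_i$ the two nodes are both present or both absent,
so all their later trees agree as well. The modified pairs are CUT equivalent,
and the values coincide. \qed
\end{proof}

We can now prove \cite[Thm.~3]{events}. That statement allows any piece-wise
continuously differentiable recurrent network with a scalar state. A single
linear neuron turns out to be enough.

\begin{theorem}[Universal Approximation by CGNNs]\label{thm:main}
Let $\cdyn\in\set{F}(\set{D})$ be measurable, $P$ a probability measure on
$\set{D}$, $\|\cdot\|$ a norm on $\R^m$, and $\varepsilon,\lambda>0$. There is a
CGNN with $2N-1$ layers, $r=s=1$, MLP components and temporal function
$f(q,h)=2q+h+1$ such that
\begin{equation*}
P\bigl(\|\cdyn(t_i,G,v)-\varphi(t_i,G,v)\|\le\varepsilon\bigr)\ge1-\lambda
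\qquad\text{for all }t_i\in\set{T}.
\end{equation*}
In fact, the error is at most $\varepsilon$ everywhere on a set
$\set{T}\times K\times\set{V}$ of probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
\textbf{Step 1: An exact network.}
Let $L=2N-1$ and $M=\max(N,2^{T+1})$. Take every $\MSG^{(\ell)}$ and every
$\COMB^{(\ell)}$ to be the code $c$ of Lem.~\ref{lem:code} in the appropriate
input dimension.

Then $h_v^{(\ell)}$ determines $\bm{T}_v^{(\ell)}$. This is clear for $\ell=0$.
For $\ell>0$, injectivity of $c$ recovers $h_v^{(\ell-1)}$ and the sum of the
messages, and this sum determines the multiset of pairs
$(h_u^{(\ell-1)},\omega(u,v))$. By induction we obtain $\alpha(v)$ and the
multiset of pairs $(\bm{T}_u^{(\ell-1)},\omega(u,v))$, as required. By
Lem.~\ref{lem:depth}, $h_v^{(L)}$ therefore determines $\bm{T}_v$.

Given $(t_i,G,v)$, let $J$ be the set of $j\le i$ such that $v$ is present in
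$g_j$. For $j\in J$ we have $h_v(t_j)=c(z_j)$, where $z_j$ is the argument of
$\COMB^{(L)}$. Unrolling $f$ gives
\begin{equation*}
q_v(t_i)=2^i-1+\sum_{j\in J}2^{\,i-j}\,c(z_j).
\end{equation*}
The last sum encodes the multiset with $2^{i-j}$ copies of $z_j$ for each
$j\in J$, which has fewer than $2^{T+1}$ points. So the integer part of
$q_v(t_i)$ determines $i$, and the fractional part determines this multiset. The
binary digits of the multiplicity of a point $z$ tell us for which $j$ we have
$z_j=z$. Hence $q_v(t_i)$ determines $i$, $J$ and all $z_j$, and with them all
trees $\bm{T}_{G,v}(t_j)$ for $j\le i$. By Prop.~\ref{prop:past},
\begin{equation*}
\READ\bigl(q_v(t_i)\bigr):=\cdyn(t_i,G,v)
\end{equation*}
is well defined on the states that occur. Set it to $0$ elsewhere. This CGNN
equals $\cdyn$ on all of $\set{D}$.

\smallskip\noindent
\textbf{Step 2: Continuous components.}
Run this network on $G$ at all nodes and timestamps. Let $\Phi(G)$ list the pair
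(argument, value) for every evaluation of a component. Which evaluations take
place depends only on the shape of $G$, so $\Phi$ maps each shape into a fixed
Euclidean space. The map $\Phi$ is Borel: the values of $\READ$ are values of
$\cdyn$, and every other entry arises from the attributes by finitely many
applications of $c$, addition and $f$. Lusin's theorem for the marginal of $P$
on $\set{G}$ gives a compact $K\subseteq\set{G}$ such that
$P(\set{T}\times K\times\set{V})\ge1-\lambda$ and $\Phi|_K$ is continuous.

Fix a component $\psi$, and let $C$ be the set of arguments it receives as $G$
ranges over $K$. The set $\Gamma=\{(z,\psi(z)):z\in C\}$ is a finite union of
continuous images of compact sets, one for each shape and each evaluation of
$\psi$ in that shape. Thus $\Gamma$ is compact, and the continuous bijection
$\Gamma\to C$, $(z,\psi(z))\mapsto z$, is a homeomorphism. So $C$ is compact and
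$\psi|_C$ is continuous. By Tietze's theorem, $\psi|_C$ has a continuous
extension $\bar\psi$ to the whole space.

Replace every $\psi$ by $\bar\psi$. By induction along the computation, no
argument and no value changes for $G\in K$. The new network therefore still
equals $\cdyn$ on $\set{T}\times K\times\set{V}$.

\smallskip\noindent
\textbf{Step 3: Neural components.}
For each component choose MLPs $\psi_n\to\bar\psi$, uniformly on compact sets,
and let $\varphi_n$ be the CGNN built from them and $f$. We claim that each
intermediate value of $\varphi_n$ converges to the corresponding value in
Step~2, uniformly over the $G\in K$ of a given shape. This holds for the
attributes and is preserved by addition and by $f$. Suppose it holds for the
argument $y_n\to y$ of a component. Since $y\in C$, for large $n$ all values of
$y_n$ lie in the compact set $C'$ of points within distance $1$ of $C$, and
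\begin{equation*}
\|\psi_n(y_n)-\bar\psi(y)\|\le
\sup_{C'}\|\psi_n-\bar\psi\|+\|\bar\psi(y_n)-\bar\psi(y)\|.
\end{equation*}
Both terms tend to $0$ uniformly, the second because $\bar\psi$ is uniformly
continuous on $C'$. The claim follows by induction. There are finitely many
shapes, nodes and timestamps, so $\varphi_n\to\cdyn$ uniformly on
$\set{T}\times K\times\set{V}$. Take $\varphi=\varphi_n$ for large $n$. \qed
\end{proof}

The next two remarks are not needed for Thm.~\ref{thm:main}. They cover other
readings of the conventions in \cite{events}.

\begin{remark}[Erased States]\label{rem:reset}
A footnote in \cite{events} also sets the \emph{state} of an absent node to the
placeholder. The output of any CGNN then depends only on the pairs
$(t_j,\bm{T}_{G,v}(t_j))$ from the current uninterrupted presence of $v$.
Approximation for every $P$ forces the target to have the same property, as one
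sees by taking $P$ uniform on two inputs that violate it. For all such targets
the proof works with the piece-wise temporal function $f_i(q,h)=q+2^ih$ on
$(t_{i-1},t_i]$, which \cite{events} allows. Indeed, the state is then
$\sum_j2^jc(z_j)$, summed over that period of presence, and it determines these
pairs as in Step~1.
\end{remark}

\begin{remark}[Non-Borel Attribute Sets]\label{rem:attributes}
The proof works on any Borel set of CDGs on which the target is Borel and
satisfies the implication in Prop.~\ref{prop:past}. For arbitrary $\set{A}$,
give $\set{G}$ the trace $\sigma$-algebra from the CDGs with attributes in
$\R^d$. Extend $\cdyn$ to a Borel function on this larger domain and push $P$
forward to it. Fix $a\in\set{A}$, and let $R(G)$ be the finite set of CDGs that
use only $a$ and the attribute values of $G$. Let $S\supseteq\set{G}$ consist of
those $G$ for which the implication holds within $R(G)$. On each shape this is a
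finite Boolean combination of equalities between attributes and between target
values, so $S$ is Borel. The implication holds throughout $S$. Indeed, if
$(G,v)$ and $(G',v')$ have the same trees up to $t_i$, replace by $a$ every
attribute value of $G$ that does not occur in these trees. This keeps the trees
and gives a member of $R(G)\cap R(G')$. Now apply the proof to $S$.
\end{remark}

The companion result \cite[Thm.~4]{events}, on other neural implementations,
follows by repeating Step~3. Here a \emph{layer} may use any aggregation. For
each degree up to $N$, we regard it as a function of a node's feature, its
neighbors' features and the incident edge attributes.

\begin{definition}[Universal Components]
A class of CGNNs has \textbf{universal components} if any continuously
differentiable layers, temporal function and readout can be approximated
simultaneously, uniformly on compact sets, by those of members of the class.
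\end{definition}

\begin{theorem}[Approximation by Neural Networks]\label{thm:classes}
Under the hypotheses of Thm.~\ref{thm:main}, every class with universal
components contains a CGNN with $2N-1$ layers and $r=s=1$ that satisfies the
same error bound.
\end{theorem}

\begin{proof}
Apply Thm.~\ref{thm:main} with $\varepsilon/2$. The layers, temporal function
and readout of the resulting network are smooth, and their arguments range over
compact sets as $G$ ranges over the compact set $K$ from Step~2. Step~3, with
these functions in the role of $\bar\psi$, gives a member of the class within
$\varepsilon/2$ of that network on $\set{T}\times K\times\set{V}$. \qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

We proved the approximation theorem for CGNNs by first computing the target
exactly and only afterwards making the network continuous. This order removes
most of the work in \cite{events,dynamic}. The code handles all real attributes
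at once, so there are no cells to construct and no finite interpolation problem
to solve. The same code stores the history of a node, so the time intervals need
no separate networks or error budgets. One compactness argument treats every
component, including the readout, whose measurability never has to be checked.
Finally, the refinement argument applies to disconnected graphs as it stands.

The proof also gives more than the original statement. The temporal function is
affine and independent of time, target and accuracy. One exceptional set serves
all nodes, all timestamps and all $\varepsilon$. Outside this set, a CGNN with
continuous components has no error at all.

Like the earlier proof, ours bounds neither the widths of the MLPs nor the
numerical precision they need. It also gives no uniform approximation on the
whole domain, which already fails for sum-pooling networks on sets with a scalar
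latent space \cite{wagstaff22}. Rates for smooth targets have recently been
obtained for static GNNs with random features \cite{gonon}. It would be
interesting to know what rates are possible for CGNNs with a scalar state.

\begin{thebibliography}{99}

\bibitem{amir}
Amir, T., Gortler, S.J., Avni, I., Ravina, R., Dym, N.: Neural injective
functions for multisets, measures and graphs via a finite witness theorem.
In: NeurIPS (2023)

\bibitem{azizian}
Azizian, W., Lelarge, M.: Expressive power of invariant and equivariant graph
neural networks. In: ICLR (2021)

\bibitem{bamberger}
Bamberger, J.: A topological characterisation of Weisfeiler--Leman equivalence
classes. In: Topological, Algebraic and Geometric Learning Workshops (2022)

\bibitem{dynamic}
Beddar-Wiesing, S., D'Inverno, G.A., Graziani, C., Lachi, V.,
Moallemy-Oureh, A., Scarselli, F., Thomas, J.M.: Weisfeiler--Lehman goes
dynamic: An analysis of the expressive power of graph neural networks for
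attributed and dynamic graphs. Neural Networks \textbf{173}, 106213 (2024)

\bibitem{events}
Beddar-Wiesing, S., Moallemy-Oureh, A.: Weisfeiler--Lehman meets events: An
expressivity analysis for continuous-time dynamic graph neural networks.
arXiv:2508.18052 (2025)

\bibitem{bravo}
Bravo, C., Kozachinskiy, A., Rojas, C.: On dimensionality of feature vectors in
MPNNs. arXiv:2402.03966 (2024)

\bibitem{chen}
Chen, Z., Liu, J., Wang, X., Lu, J., Yin, W.: On representing mixed-integer
linear programs by graph neural networks. arXiv:2210.10759 (2022)

\bibitem{cybenko}
Cybenko, G.: Approximation by superpositions of a sigmoidal function.
Math. Control Signals Systems \textbf{2}, 303--314 (1989)

\bibitem{dinverno}
D'Inverno, G.A., Bianchini, M., Sampoli, M.L., Scarselli, F.: On the
approximation capability of GNNs in node classification/regression tasks.
Soft Computing (2024). arXiv:2106.08992

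\bibitem{gonon}
Gonon, L., Meyer-Brandis, T., Weber, N.: Universality and approximation rates of
graph neural networks with random features. arXiv:2607.26699 (2026)

\bibitem{kechris}
Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)

\bibitem{krebs}
Krebs, A., Verbitsky, O.: Universal covers, color refinement, and two-variable
counting logic: Lower bounds for the depth. In: LICS (2015)

\bibitem{norris}
Norris, N.: Universal covers of graphs: Isomorphism to depth $n-1$ implies
isomorphism to all depths. Discrete Appl. Math. \textbf{56}, 61--74 (1995)

\bibitem{scarselli}
Scarselli, F., Gori, M., Tsoi, A.C., Hagenbuchner, M., Monfardini, G.:
Computational capabilities of graph neural networks. IEEE Trans. Neural Networks
\textbf{20}, 81--102 (2009)

\bibitem{szpilrajn}
Szpilrajn, E.: The characteristic function of a sequence of sets and some of its
applications. Fund. Math. \textbf{31}, 207--223 (1938)

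\bibitem{wagstaff22}
Wagstaff, E., Fuchs, F.B., Engelcke, M., Osborne, M.A., Posner, I.: Universal
approximation of functions on sets. J. Mach. Learn. Res. \textbf{23} (2022)

\bibitem{wagstaff19}
Wagstaff, E., Fuchs, F.B., Engelcke, M., Posner, I., Osborne, M.: On the
limitations of representing functions on sets. In: ICML (2019)

\bibitem{xu}
Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural
networks? In: ICLR (2019)

\bibitem{zaheer}
Zaheer, M., Kottur, S., Ravanbakhsh, S., P\'oczos, B., Salakhutdinov, R.,
Smola, A.J.: Deep sets. In: NeurIPS (2017)

\end{thebibliography}
\end{document}
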